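# The decay parameter of a stopped queueing network with arrivals blocked at empty nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an irreducible network of $d\ge2$ single-server nodes that receives batches of customers only at nonempty nodes and stops once it is empty. Its decay parameter $\lambda_{\mathcal C}$ has been asserted to equal a number $\lambda_*$ defined by $d$ inequalities. We prove that $\lambda_{\mathcal C}>\lambda_*$ whenever $\lambda_*>0$, and we determine the true value. In every dimension, $\lambda_{\mathcal C}$ is the limit of a nondecreasing sequence that starts at $\lambda_*$, each term being defined by finitely many inequalities. For $\lambda_*>0$, we obtain a finite formula for all two-node networks and for fully symmetric networks of any size. For $d\ge3$, even with single arrivals, $\lambda_{\mathcal C}$ is not a semialgebraic function of the rates. Both $\lambda_{\mathcal C}$-transience and $\lambda_{\mathcal C}$-positive recurrence occur for every $d\ge2$.

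**Keywords:** queueing network, decay parameter, subinvariant vector, invariant measure, quasi-stationary distribution

**AMS Subject Classification:** Primary 60J27; Secondary 60J35, 60K25

## 1. Introduction

On an irreducible class $\mathcal C$ of a continuous-time Markov chain, all transition probabilities have the same exponential rate:
$$\lim_{t\to\infty}t^{-1}\log p_{ij}(t)=-\lambda_{\mathcal C},\qquad i,j\in\mathcal C.$$
This is due to Kingman [10], and $\lambda_{\mathcal C}$ is called the decay parameter. Anderson [2] explains its role in the theory of invariant measures and quasi-stationary distributions. We determine $\lambda_{\mathcal C}$ for the network of Li [14], which has $d\ge2$ nodes and obeys the following rules.

(i) While node $r$ is nonempty, batches of $l$ customers join it at rate $a_{rl}$, where $0<a_r:=\sum_{l\ge1}a_{rl}<\infty$. An empty node admits nobody from outside.

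(ii) A nonempty node $r$ completes services at rate $\mu_r>0$. The customer then moves to node $s\ne r$ with probability $\gamma_{rs}$, or leaves with probability $\gamma_{r0}$.

(iii) The matrix $(\gamma_{rs})_{1\le r,s\le d}$ is irreducible, and some $\gamma_{r0}$ is positive.

We use the following conventions.

(C-1) $c_{rs}=\mu_r\gamma_{rs}$, $c_{rr}=0$, $\nu_r=a_r+\mu_r$ and $\nu=\sum_r\nu_r$.

(C-2) $e_1,\dots,e_d$ are the unit vectors, $e_0=0$, $\mathbf 1=(1,\dots,1)$, $|i|=\sum_r i_r$ and $x^i=\prod_r x_r^{i_r}$. Vector inequalities, strict or not, hold in every coordinate.

(C-3) $\mathcal C=\mathbf Z_+^d\setminus\{0\}$, $S_N=\{i\in\mathcal C:|i|\le N\}$ and $D(i)=\{r:i_r>0\}$.

(C-4) $\rho(H)$ is the largest real eigenvalue of a matrix $H$ with nonnegative off-diagonal entries.

The queue-length process $X(t)$ has generator $Q=\sum_rL_r$, where $L_rf(i)=0$ if $i_r=0$, and otherwise
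$$L_rf(i)=\sum_{l\ge1}a_{rl}[f(i+le_r)-f(i)]+\sum_{s=0}^dc_{rs}[f(i-e_r+e_s)-f(i)].$$
The state $0$ is absorbing and $\mathcal C$ is irreducible.

**Definition 1.1.** The process is *$\lambda_{\mathcal C}$-transient* if $\int_0^\infty e^{\lambda_{\mathcal C}t}p_{ii}(t)\,dt<\infty$, and *$\lambda_{\mathcal C}$-positive recurrent* if $\lim_{t\to\infty} e^{\lambda_{\mathcal C}t}p_{ii}(t)>0$. Neither property depends on $i\in\mathcal C$. A positive measure $m$ on $\mathcal C$ is *$\lambda$-invariant* if $\sum_i m_ip_{ij}(t)=e^{-\lambda t}m_j$. If its mass is one, it is a *quasi-stationary distribution*.

**Definition 1.2.** The network is *fully symmetric* if every permutation of the nodes preserves its rates.

Li and Chen [12] found the decay parameter for one node, and Li and Wang [13] treated multitype branching processes. For the present model, put
$$A_r(z)=c_{r0}-\nu_rz+\sum_{l\ge1}a_{rl}z^{l+1},\qquad B_r(x)=A_r(x_r)+\sum_{s=1}^dc_{rs}x_s,$$
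$$\lambda_*=\sup\{\lambda:\ B(x)+\lambda x\le0\text{ for some }x>0\}.\tag{1.1}$$
By (iii), allowing $x\ge0$ does not change (1.1).

The main theorem of Li [14, Theorem 3.3] asserts that $\lambda_{\mathcal C}=\lambda_*$, and [14, Theorem 4.1] asserts $\lambda_{\mathcal C}$-transience. The bound $\lambda_{\mathcal C}\ge\lambda_*$ proved there is correct, but these two assertions are not. If $B(x)=-\lambda_*x$, then
$$Qx^i=-\lambda_*|D(i)|\,x^i,$$
and the change of measure in part (b) of the proof of [14, Theorem 3.2] loses the factor $|D(i)|$.

Our results are as follows.

* For every $d\ge2$, $\lambda_{\mathcal C}=\lambda_*$ holds only when $\lambda_*=0$ (Theorem 3.1).
* For every $d\ge2$, the system in (1.1) is the first of a sequence of finite systems whose values converge to $\lambda_{\mathcal C}$ (Theorem 3.2). No moment condition on the batches is needed.
* When $\lambda_*>0$, one finite system gives $\lambda_{\mathcal C}$ if $d=2$ or the network is fully symmetric (Theorem 3.3). A further criterion covers weakly coupled nodes (Theorem 3.4).
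* For $d\ge3$, no fixed finite system of polynomial inequalities gives $\lambda_{\mathcal C}$ for all networks with single arrivals (Theorem 3.5).

Several tools have antecedents. The busy times in Lemma 2.2 are the multivariate passage times of Chaumont [5] and Chaumont and Marolleau [6]. Subadditivity of emptying times, and bounds obtained by serving customers in blocks, come from the theory of monotone-separable networks; see Baccelli and Foss [3] and Lelarge [11]. Cancelling boundary terms with an extra exponential is the idea of the compensation method [1].

Ignatiouk-Robert and Tibi [8] used sums of exponentials, each harmonic for all nodes but one, as Lyapunov functions for Jackson networks. Their paper and [7] concern the essential spectral radius, which is unaffected by finite sets of states. The decay parameter does depend on such sets.

Section 2 treats busy times and the emptying time. Section 3 determines the decay parameter, and Section 4 deals with transiency and invariant measures. Section 5 recomputes the example of [14].

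## 2. Preliminaries

Write $\phi_r(x)=B_r(x)/x_r$ for $x>0$. Then
$$L_rx^i=\phi_r(x)\,x^i,\qquad r\in D(i).\tag{2.1}$$
All our lower bounds use the following standard criterion.

**Lemma 2.1.** *Let $\lambda\ge0$ and $f:\mathbf Z_+^d\to[0,\infty)$. If $f>0$ and $(Q+\lambda)f\le0$ on $\mathcal C$, then $\lambda_{\mathcal C}\ge\lambda$. If moreover $(Q+\lambda)f(j)<0$ for some $j\in\mathcal C$, then $\int_0^\infty e^{\lambda t}p_{jj}(t)\,dt<\infty$.*

*Proof.* Put $k=-(Q+\lambda)f$. For $j\in\mathcal C$, Dynkin's formula, localization and Fatou's lemma give
$$e^{\lambda t}p_{jj}(t)f(j)+k(j)\int_0^te^{\lambda s}p_{jj}(s)\,ds\le f(j).\qquad\square$$

Let $\tau$ be the hitting time of $0$, and let $T_r$ be the total time during which node $r$ is nonempty. For $u\in[0,\infty)^d$, define
$$q_r(u)=E_{e_r}[e^{u\cdot T};\tau<\infty]\in(0,\infty],$$
and consider the system
$$B_r(x)+u_rx_r\le0,\qquad r=1,\dots,d.\tag{2.2}$$

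**Lemma 2.2.** (i) *$E_i[e^{u\cdot T};\tau<\infty]=q(u)^i$.*

(ii) *The vector $q(u)$ is finite if and only if (2.2) has a positive solution. It is then the least such solution, and it satisfies (2.2) with equality.*

(iii) *Where $q$ is finite, each $q_r$ is strictly increasing in each $u_s$. The set of $\lambda\ge0$ for which $q(\lambda u)$ is finite is a closed interval, on which $q(\lambda u)$ is continuous.*

*Proof.* Consider a branching forest in which a vertex of type $r$ carries an exponential time of rate $\nu_r$. Its offspring are $l+1$ vertices of type $r$, one vertex of type $s$, or nothing, with probabilities $a_{rl}/\nu_r$, $c_{rs}/\nu_r$ and $c_{r0}/\nu_r$ respectively. Let node $r$ process the available vertices of type $r$ in order of appearance, releasing their offspring on completion.

The resulting queue lengths have generator $Q$. The network empties exactly when the forest is finite, and then $T_r$ is the sum of the times of type $r$. Independence of the trees gives (i).

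Suppose $u_r<\nu_r$ for all $r$, which each condition in (ii) requires. Let $q^{[n]}$ be the expectation defining $q(u)$, restricted to trees with at most $n$ generations. Then $q^{[0]}=0$, $q^{[n]}\uparrow q(u)$, and
$$(\nu_r-u_r)q_r^{[n+1]}=B_r(q^{[n]})+\nu_rq_r^{[n]}.$$
The right side is a power series with nonnegative coefficients. By induction, $q^{[n]}\le x$ for every positive solution $x$. Monotone convergence now gives (ii).

Strict monotonicity follows from irreducibility. Every positive solution of (2.2) satisfies
$$a_{rl}x_r^l\le\nu_r\quad\text{for all }r,l.\tag{2.3}$$
Hence the finite vectors $q(u)$ lie in a bounded set. Monotone and dominated convergence give the rest of (iii). $\square$

Write $q=q(0)$ and $q_*=q(\lambda_*\mathbf 1)$, and put
$$\beta_r=\max\{\lambda\ge0:q(\lambda e_r)\text{ is finite}\},\qquad\beta=\min_r\beta_r.$$
Thus $\beta_r$ is the maximum of $-\phi_r(x)$ subject to $B_s(x)\le0$ for $s\ne r$.

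Lemma 2.2 shows that $\lambda_*$ governs the exponential moments of $\sum_rT_r$. The decay parameter governs those of $\tau$, because $\tau$ has density $\sum_rc_{r0}p_{ie_r}(t)$ on $(0,\infty)$. In particular,
$$g_\lambda(i)=E_i[e^{\lambda\tau};\tau<\infty]$$
is finite for $\lambda<\lambda_{\mathcal C}$. Since $T_r\le\tau$, we have
$$q(\lambda e_r)^i\le g_\lambda(i)\quad(\lambda\ge0),\qquad\text{and so}\qquad\lambda_{\mathcal C}\le\beta<\nu.\tag{2.4}$$

**Lemma 2.3.** *Let $0\le\lambda<\lambda_{\mathcal C}$ and $g=g_\lambda$. Then:*

(i) *$(Q+\lambda)g=0$ on $\mathcal C$, and $L_rg\le0$ for every $r$;*

(ii) *$g(i+j)\le g(i)g(j)$;*

(iii) *$|\log g(i+e_r)-\log g(i)|$ is bounded in $i$ and $r$.*

*Proof.* Introduce the Markov kernels
$$K_r=I+L_r/\nu_r,\qquad K=I+Q/\nu=\sum_r(\nu_r/\nu)K_r,$$
and put $\kappa=\nu/(\nu-\lambda)$. Let $\sigma$ be the absorption time of the $K$-chain. Uniformization shows that $g$ is the increasing limit of
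$$f_n(i)=E_i[\kappa^{\sigma\wedge n};\sigma<\infty].$$
Here $f_0(i)=q^i$ and $f_{n+1}\le\kappa Kf_n$, with equality on $\mathcal C$. Passing to the limit gives the equation in (i).

We show by induction that $K_rf_n\le f_n$ for all $r$. Equality holds for $n=0$, and also at states with $i_r=0$. Assume the claim for $n$, and let $i_r>0$. If $i_s>0$, the moves at $r$ and $s$ commute, so
$$K_rK_sf_n(i)=K_sK_rf_n(i)\le K_sf_n(i).$$
If $i_s=0$, then
$$K_rK_sf_n(i)\le K_rf_n(i)\le f_n(i)=K_sf_n(i).$$
Therefore $K_rf_{n+1}(i)\le\kappa K_rKf_n(i)\le\kappa Kf_n(i)=f_{n+1}(i)$. This proves (i).

Next we show that $f_n(i+j)\le f_n(i)g(j)$. This is clear if $n=0$ or $i=0$. Assume it for $n$. For $i_r>0$ it gives $K_rf_n(i+j)\le K_rf_n(i)g(j)$ directly. For $i_r=0$ the same bound follows from $K_rf_n(i+j)\le f_n(i+j)$ and $K_rf_n(i)=f_n(i)$. Averaging over $r$ completes the induction and proves (ii).

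Finally, (ii) gives $g(i+e_r)\le g(e_r)g(i)$. By (i),
$$g(i+e_r)\ge(c_{rs}/\nu_r)\,g(i+e_s),\qquad0\le s\le d.$$
Iterating along a route from $r$ to the exit gives the lower bound needed for (iii). $\square$

## 3. Decay parameter

We first replace the single point $x$ in (1.1) by a pair of points. Write $[n]_{z,w}=\sum_{k=0}^{n-1}z^kw^{n-1-k}$ and
$$A_r[z,w]=-\nu_r+\sum_{l\ge1}a_{rl}[l+1]_{z,w}.$$
This is the divided difference of $A_r$, equal to $A_r'(z)$ when $w=z$.

For $x,y>0$, let $B[x,y]$ be the matrix with diagonal entries $A_r[x_r,y_r]$ and off-diagonal entries $c_{rs}$. Then
$$B(y)-B(x)=B[x,y](y-x).\tag{3.1}$$
We set $\rho(B[x,y])=\infty$ if an entry is infinite. Let $y^{(r)}$ be the vector $x$ with its $r$th coordinate replaced by $y_r$, and define
$$V_r(i)=[i_r]_{x_r,y_r}\prod_{s\ne r}x_s^{i_s}.$$
Thus $V_r(i)=0$ if $i_r=0$, and $V_r(i)\ge x^{i-e_r}$ otherwise.

**Lemma 3.1.** *Suppose that $B(x)$, $B(y)$ and $B[x,y]$ are finite. Then, for $i\in\mathcal C$,*
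$$(Q+\lambda)V_r(i)=\sum_{s\in D(i)}x^{i-e_s}\,(B[x,y]+\lambda I)_{sr}+\mathcal E_r(i),$$
*where $\mathcal E_r(i)=0$ if $i_r=0$, and otherwise*
$$\mathcal E_r(i)=\big(\phi_r(y^{(r)})+\lambda\big)\big(V_r(i)-x^{i-e_r}\big)+V_r(i)\sum_{s\in D(i)\setminus\{r\}}\phi_s(y^{(r)}).$$

*Proof.* Suppose $y_r\ne x_r$, so that $V_r(i)=((y^{(r)})^i-x^i)/(y_r-x_r)$. For $s\in D(i)$, (2.1) gives
$$L_sV_r(i)=\phi_s(y^{(r)})V_r(i)+x^i\,\frac{\phi_s(y^{(r)})-\phi_s(x)}{y_r-x_r}.$$
The quotient equals $c_{sr}/x_s$ for $s\ne r$, and $(A_r[x_r,y_r]-\phi_r(y^{(r)}))/x_r$ for $s=r$. Summing over $s\in D(i)$ proves the identity. The case $y_r=x_r$ follows by letting $y_r\uparrow x_r$. $\square$

Call a pair $x,y>0$ *$\lambda$-admissible* if, for all $r$ and all $s\ne r$,
$$\phi_r(y^{(r)})\le-\lambda,\qquad\phi_s(y^{(r)})\le0,\qquad\rho(B[x,y])\le-\lambda.\tag{3.2}$$
Such pairs improve the lower bound $\lambda_*$ whenever it is positive.

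**Theorem 3.1.** (i) *If $\lambda\ge0$ and a $\lambda$-admissible pair exists, then $\lambda_{\mathcal C}\ge\lambda$.*

(ii) *If $\lambda_*=0$, then $\lambda_{\mathcal C}=0$. If $\lambda_*>0$, then*
$$\lambda_*<\lambda_{\mathcal C}\le\beta\le d\lambda_*.$$

*Proof.* Let $v>0$ be a right Perron vector of $B[x,y]$, and put $V=\sum_rv_rV_r$. Then $V>0$ on $\mathcal C$. By (3.2), all $\mathcal E_r\le0$, and Lemma 3.1 gives $(Q+\lambda)V\le0$. Lemma 2.1 proves (i).

Convexity gives $e^{\beta\sum_rT_r/d}\le d^{-1}\sum_re^{\beta T_r}$. Hence $q(\beta\mathbf 1/d)$ is finite and $\beta\le d\lambda_*$. In view of (2.4), only the strict inequality remains.

Take $y=q_*$ and $x=q(\mu\mathbf 1)$ with $0<\mu<\lambda_*$. Then $x<y$, and $x\to y$ as $\mu\uparrow\lambda_*$. For $\mu$ close to $\lambda_*$,
$$\phi_s(y^{(r)})=-\mu+\frac{c_{sr}(y_r-x_r)}{x_s}<0\quad(s\ne r),$$
$$\phi_r(y^{(r)})=-\lambda_*-\sum_{s=1}^d\frac{c_{rs}(y_s-x_s)}{y_r}<-\lambda_*.$$
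By (3.1),
$$B[x,y](y-x)=-\lambda_*y+\mu x<-\lambda_*(y-x),$$
so $\rho(B[x,y])<-\lambda_*$. The pair is therefore $\lambda$-admissible for some $\lambda>\lambda_*$. $\square$

We turn to the exact value in arbitrary dimension. Let $S_1\subset S\subset\mathcal C$ and $f:S\to(0,\infty)$. Define the *envelope* of $f$ by $\hat f(0)=1$ and
$$\hat f(j)=\min\{f(i^1)\cdots f(i^k):\ k\ge1,\ i^1,\dots,i^k\in S,\ i^1+\dots+i^k=j\}.$$
It is submultiplicative. Call $i\in S$ *tight* if $\hat f(i)=f(i)$. For a positive function $F$, consider the inequalities
$$L_rF(i)\le0\quad(r=1,\dots,d),\qquad(Q+\lambda)F(i)\le0.\tag{3.3}$$
Define
$$\lambda^{(N)}=\sup\{\lambda\ge0:\ \text{for some }f:S_N\to(0,\infty),\ \hat f\text{ satisfies (3.3) on }S_N\}.$$
This involves finitely many inequalities in the finitely many unknowns $f(i)$. For $N=1$ we have $\hat f(j)=x^j$ with $x_r=f(e_r)$, so $\lambda^{(1)}=\lambda_*$.

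**Lemma 3.2.** *The parts of a minimizing decomposition are tight. If $\hat f$ satisfies (3.3) at all tight points, it does so throughout $\mathcal C$.*

*Proof.* Write $F=\hat f$, and let $j=\sum_mi^m$ be minimizing. For each $m$,
$$F(j)\le F(i^m)F(j-i^m)\le f(i^m)\prod_{n\ne m}f(i^n)=F(j).$$
Hence $i^m$ is tight and $F(j)=F(i^m)F(j-i^m)$. Applying submultiplicativity to each state reached by a jump at node $r$, we obtain
$$L_rF(j)\le F(j-i^m)\,L_rF(i^m),\qquad r\in D(i^m).$$
Every $r\in D(j)$ belongs to some $D(i^m)$, so all $L_rF(j)\le0$. Keeping only the terms with $r\in D(i^1)$ gives
$$QF(j)\le F(j-i^1)\,QF(i^1)\le-\lambda F(j).\qquad\square$$

**Lemma 3.3.** *Let $G$ be subadditive on $\mathbf Z_+^d$, with $G(0)=0$ and $|G(i+e_r)-G(i)|\le C$. For each $\delta>0$, there are $N_0$ and $C'$ such that every $j\in\mathcal C$ is a sum of points $i^m\in S_{N_0}$ satisfying*
$$\sum_mG(i^m)\le G(j)+\delta|j|+C'.$$

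*Proof.* Fix an integer $b\ge(1+2Cd)/\delta$. By Fekete's lemma, $G(nv)/n$ converges to its infimum $\bar G(v)$, which is finite. Choose $n$ such that
$$G(nv)\le n\bar G(v)+n\qquad\text{for all }v\in\{0,\dots,b\}^d.$$
Given $j$, put $k=\lceil|j|/(nb)\rceil$, $v_r=\lfloor j_r/(kn)\rfloor\le b$ and $w=j-knv$. Then $w\ge0$ and $|w|\le dkn$.

Split $j$ into $k$ copies of $nv$, omitted if $v=0$, and $|w|$ unit vectors. The sum of $G$ over these parts is at most
$$kG(nv)+C|w|\le G(knv)+kn+C|w|\le G(j)+(1+2Cd)kn.$$
Since $kn\le|j|/b+n$, we may take $N_0=dbn$ and $C'=(1+2Cd)n$. $\square$

**Theorem 3.2.** *For every $d\ge2$,*
$$\lambda_*=\lambda^{(1)}\le\lambda^{(2)}\le\cdots\qquad\text{and}\qquad\lambda_{\mathcal C}=\lim_{N\to\infty}\lambda^{(N)}.$$

*Proof.* Suppose $\hat f$ satisfies (3.3) on $S_N$. By Lemma 3.2 it does so on $\mathcal C$, and Lemma 2.1 gives $\lambda^{(N)}\le\lambda_{\mathcal C}$. The restriction of $\hat f$ to $S_{N+1}$ again has envelope $\hat f$, so the sequence is nondecreasing.

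It remains to treat $\lambda_{\mathcal C}>0$. Then $\lambda_*>0$ by Theorem 3.1, and
$$\theta:=\min_r\log(q_{*r}/q_r)>0.$$
Fix $0<\lambda<\lambda_{\mathcal C}$ and $0<\alpha<1$. It suffices to find $N$ with $\lambda^{(N)}\ge\alpha\lambda$.

For $\eta>0$, to be chosen, put
$$g=g_\lambda,\qquad h(j)=q^j+\eta\,q_*^j,\qquad f=g^\alpha h^{1-\alpha}.$$
By (2.1), $L_rh\le0$. The weighted arithmetic–geometric mean inequality gives
$$\frac{L_rf}{f}\le\alpha\frac{L_rg}{g}+(1-\alpha)\frac{L_rh}{h}.$$
By Lemma 2.3(i), $f$ therefore satisfies (3.3) on $\mathcal C$ with $\alpha\lambda$ in place of $\lambda$.

Let $F$ be the envelope of $f$ with $S=\mathcal C$. We have $F\le f$ on $\mathbf Z_+^d$, with equality at tight points. So $F$ satisfies the same inequalities at tight points, and hence on $\mathcal C$ by Lemma 3.2.

We now choose $\eta$ so that only finitely many points are tight. Take $0<\delta<(1-\alpha)\theta$. By Lemma 2.3, we can apply Lemma 3.3 to $G=\log g$. Choose $\eta$ so small that $\log(h(i)/q^i)\le\delta$ on $S_{N_0}$. For every $j$,
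$$\log(h(j)/q^j)\ge\theta|j|+\log\eta.$$
The decomposition in Lemma 3.3 has at most $|j|$ parts, so
$$\sum_m\log f(i^m)-\log f(j)\le\big(\delta-(1-\alpha)\theta\big)|j|+\alpha C'-(1-\alpha)\log\eta.$$
This is negative for large $|j|$. Thus all tight points lie in some $S_N$. By Lemma 3.2, $F$ is also the envelope of the restriction of $f$ to $S_N$. Hence $\lambda^{(N)}\ge\alpha\lambda$. $\square$

**Remark 3.1.** Let $Q_N$ be the submatrix of $Q$ indexed by $S_N$. The classical truncation bounds $-\rho(Q_N)$ decrease to $\lambda_{\mathcal C}$. Indeed, $(e^{tQ_N})_{e_1e_1}\uparrow p_{e_1e_1}(t)$, and the exponential rate of each of these functions is the supremum of $t^{-1}$ times its logarithm. Theorem 3.2 supplies matching lower bounds, so the intervals $[\lambda^{(N)},-\rho(Q_N)]$ shrink to $\lambda_{\mathcal C}$. We do not claim a rate of convergence.

In two cases the limit can be replaced by a single equation. Suppose that $d=2$ or that the network is fully symmetric. Then $q_s(\lambda e_r)$ is the same for all $r\ne s$. For $0\le\lambda\le\beta$ we may therefore define
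$$y_r(\lambda)=q_r(\lambda e_r),\qquad x_s(\lambda)=q_s(\lambda e_r)\quad(r\ne s),$$
$$R(\lambda)=\lambda+\rho\big(B[x(\lambda),y(\lambda)]\big).$$
With this choice, $y^{(r)}=q(\lambda e_r)$. By Lemma 2.2, $R$ is continuous and strictly increasing, and it is finite except possibly at $\beta$.

**Theorem 3.3.** *Let $\lambda_*>0$, and suppose that $d=2$ or that the network is fully symmetric.*

(i) *If $R(\beta)\le0$, then $\lambda_{\mathcal C}=\beta$.*

(ii) *If $R(\beta)>0$, then $\lambda_{\mathcal C}$ is the unique zero of $R$ in $(0,\beta)$.*

*In both cases, $\lambda_{\mathcal C}$ is the largest $\lambda$ for which (3.2) has a positive solution.*

*Proof.* Fix $0<\lambda\le\beta$, and write $x=x(\lambda)$ and $y=y(\lambda)$. We first note that
$$x_r<y_r\quad\text{for at least one }r.\tag{3.4}$$
Otherwise $y\le x$, and $B_r(y)+\lambda y_r\le B_r(y^{(r)})+\lambda y_r=0$ for all $r$. Lemma 2.2 would then give $y_r\ge q_r(\lambda\mathbf 1)>q_r(\lambda e_r)=y_r$.

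When $R(\lambda)$ is finite, let $v>0$ be a right Perron vector of $B[x,y]$, and put $V=\sum_rv_rV_r$. All terms $\mathcal E_r$ in Lemma 3.1 vanish, so
$$(Q+\lambda)V(i)=R(\lambda)\sum_{s\in D(i)}v_sx^{i-e_s}.\tag{3.5}$$
By (3.4), $x\le q(\lambda e_r)$ for some $r$. The definition of the $V_r$ then gives a constant $C$ such that
$$V(i)\le C|i|\max_r q(\lambda e_r)^i.\tag{3.6}$$

If $R(\lambda)\le0$, the pair is $\lambda$-admissible, so $\lambda\le\lambda_{\mathcal C}$.

Conversely, let $0<\lambda<\lambda'<\lambda_{\mathcal C}$, and suppose $R(\lambda)\ge0$. Since $q(\lambda e_r)<q(\lambda'e_r)$, (3.6) and (2.4) show that
$$m:=\sup_{i\in\mathcal C}\frac{V(i)}{g_{\lambda'}(i)}\in(0,\infty).$$
Using the kernel $K=I+Q/\nu$ and (3.5), we obtain on $\mathcal C$
$$(\nu-\lambda)V\le\nu KV\le m\nu Kg_{\lambda'}=m(\nu-\lambda')g_{\lambda'}.$$
This gives $m\le m(\nu-\lambda')/(\nu-\lambda)<m$, a contradiction.

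Thus $R<0$ on $(0,\lambda_{\mathcal C})$ and $R>0$ on $(\lambda_{\mathcal C},\beta]$. Continuity proves (i) and (ii). It also gives $R(\lambda_{\mathcal C})\le0$, so the last assertion follows from Theorem 3.1(i). $\square$

With single arrivals, $B[x,y]$ is simply the Jacobian of $B$ at $(x+y)/2$. The next result needs no symmetry.

**Theorem 3.4.** (i) *Let $\lambda_*>0$. If $q_s(\beta e_r)\le q_s(\beta\mathbf 1/d)$ for all $r\ne s$, then $\lambda_{\mathcal C}=\beta$.*

(ii) *Fix the arrival rates and positive exit rates $c_{r0}$. Suppose that each function*
$$A_r^0(z)=c_{r0}(1-z)+\sum_{l\ge1}a_{rl}(z^{l+1}-z)$$
*takes a negative value on $(0,\infty)$. If all transfer rates $c_{rs}$, $1\le r,s\le d$, are sufficiently small, then the hypotheses of (i) hold with strict inequalities.*

*Proof.* Put $x=q(\beta\mathbf 1/d)$ and
$$U(i)=\frac1d\sum_rq(\beta e_r)^i-x^i=E_i\Big[\frac1d\sum_re^{\beta T_r}-e^{\beta\sum_rT_r/d};\tau<\infty\Big].$$
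Strict convexity gives $U>0$ on $\mathcal C$. By (2.1),
$$(Q+\beta)U(i)=\frac\beta d\sum_{r\notin D(i)}\big(q(\beta e_r)^i-x^i\big)\le0.\tag{3.7}$$
Lemma 2.1 and (2.4) prove (i).

For (ii), let $\varepsilon\le1$ be the largest transfer rate, and note that
$$B_r(x)=A_r^0(x_r)+\sum_{s=1}^dc_{rs}(x_s-x_r).$$
By (2.3), the finite vectors $q(u)$ lie in a fixed box, on which the last sum is $O(\varepsilon)$.

Choose $z_r>0$ with $A_r^0(z_r)<0$. Testing (1.1) at $z$ gives $\beta\ge\lambda_*\ge b>0$ for small $\varepsilon$, with $b$ independent of $\varepsilon$. By convexity, a point $w_s$ slightly beyond the first positive zero of $A_s^0$ satisfies
$$A_s^0(w_s)<0,\qquad A_s^0(t)+bt/d>0\quad(0\le t\le w_s).$$
For small $\varepsilon$, the second inequality forces $q_s(\beta\mathbf 1/d)>w_s$. The first forces $q_s(\beta e_r)\le w_s$ for $r\ne s$, since otherwise lowering this coordinate to $w_s$ would give a smaller solution of (2.2). $\square$

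For $d=2$ and a fixed bound on the batch sizes, Theorems 3.1 and 3.3 show that $\lambda_{\mathcal C}$ is a semialgebraic function of the rates. By the Tarski–Seidenberg theorem [4, Chapter 2], this is true of any supremum defined by a fixed finite system of polynomial inequalities. The next theorem therefore rules out such a formula for general networks with $d\ge3$.

**Theorem 3.5.** *Let $d\ge3$. For networks with single arrivals, $\lambda_{\mathcal C}$ is not a semialgebraic function of the rates.*

*Proof.* For $a,M,\xi>0$, put $b=(1,\dots,1,1+\xi)$ and take
$$a_{r1}=a,\qquad c_{r0}=1,\qquad c_{rs}=M/b_r\quad(1\le s\le d,\ s\ne r).\tag{3.8}$$
Suppose that $\lambda_{\mathcal C}$ is semialgebraic. Its graph over $(a,M,\xi)$ has empty interior, so
$$\Phi(a,M,\xi,\lambda_{\mathcal C})=0\tag{3.9}$$
for some nonzero real polynomial $\Phi$. We expand in $a$, let $M\to\infty$, and examine the poles of the coefficients in $\xi$.

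*Step 1: expansion in $a$.* Let $M\mathcal A$ be the part of $Q$ describing transfers, and let $\mathcal D$ be multiplication by $|D(i)|$. Put
$$\mathcal Jf(i)=\sum_{r\in D(i)}[f(i+e_r)+f(i-e_r)],\qquad f(0)=0.$$
With $\epsilon=\sqrt a$, conjugation by $\epsilon^{-|i|}$ turns the restriction of $Q$ to $\mathcal C$ into
$$H_\epsilon=M\mathcal A-(1+\epsilon^2)\mathcal D+\epsilon\mathcal J.$$
This is a bounded operator on $\ell^\infty(\mathcal C)$, and $p_{e_1e_1}(t)=(e^{tH_\epsilon})_{e_1e_1}$.

The operator $H_0$ preserves each level $\{|i|=n\}$. On level one, $-1$ is a simple eigenvalue with a positive spectral projection, and the other eigenvalues have smaller real parts. From any state with $|i|\ge2$, the transfer chain has probability bounded below of having two or more busy nodes throughout $[1/2,1]$. The Feynman–Kac formula therefore gives $\|e^{H_0}\|<e^{-1}$ on the levels $n\ge2$. So the spectrum of $H_0$, apart from $-1$, lies in $\{\operatorname{Re}z<-1-c\}$ for some $c>0$.

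An isolated simple eigenvalue of an analytic family of bounded operators is analytic, as is its projection, and the remaining spectrum is upper semicontinuous [9, Chapters IV and VII]. For small $\epsilon$, the perturbed eigenvalue is thus $-\lambda_{\mathcal C}$, and
$$\lim_{t\to\infty}e^{\lambda_{\mathcal C}t}p_{e_1e_1}(t)>0.\tag{3.10}$$

Since $\mathcal J$ changes the level by one, the coefficient of $\epsilon^k$ in the eigenvector is supported on $S_{k+1}$. The perturbation recursion up to order $N-1$ is therefore unchanged by truncation to $S_N$. It follows that, for small $a$,
$$\lambda_{\mathcal C}=\sum_{n\ge0}\ell_n(M,\xi)\,a^n,$$
where, for $N>2n$, $\ell_n(M,\xi)$ is the $n$th Taylor coefficient in $a$ of the root of $\det(Q_N+\lambda I)$ near $1$.

*Step 2: the limit $M\to\infty$.* By detailed balance, the stationary law of $\mathcal A$ on level $n$ is $b^i/Z_n$, where $Z_n=\sum_{|i|=n}b^i$. The mean of $|D(i)|$ under this law is
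$$\omega_n=Z_1Z_{n-1}/Z_n.$$
Here $\omega_1=1$, and $\omega_n>1$ for $n\ge2$.

Decompose the functions on $S_N$ as $\ker\mathcal A\oplus\operatorname{im}\mathcal A$. This shows that $M^{N-|S_N|}\det(Q_N+\lambda I)$ is a polynomial in $\lambda$, $a$ and $1/M$. At $1/M=0$ it is a nonzero multiple of $\det(J_N+\lambda I)$, where
$$J_Nf(n)=\omega_n[af(n+1)+f(n-1)-(1+a)f(n)],\qquad f(0)=f(N+1)=0.$$
At $a=0$, the root $\lambda=1$ is simple. By the implicit function theorem in $(a,1/M)$, $\ell_n(M,\xi)$ converges to the corresponding Taylor coefficient $\ell_n(\xi)$ for $J_N$.

Expanding the tridiagonal determinant shows that the formal series $\ell=\sum_n\ell_n(\xi)a^n$ satisfies
$$\ell=1+a-\cfrac{a}{t_2-\cfrac{a}{t_3-\cdots}},\qquad t_k=1+a-\ell/\omega_k.$$
The constant term of $t_k$ is
$$\sigma_k=1-\frac1{\omega_k}=\frac{\psi_{k-1}}{Z_1Z_{k-1}},\qquad\text{where }\psi_n=Z_1Z_n-Z_{n+1}.$$
The fractions ending at $t_{n+1}$ and $t_n$ differ by $a^n/(\sigma_2^2\cdots\sigma_n^2\sigma_{n+1})+O(a^{n+1})$, and later denominators do not affect order $a^n$. Induction gives, for $n\ge2$,
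$$\ell_n=-\frac1{\sigma_2^2\cdots\sigma_n^2\,\sigma_{n+1}}+\big(\text{a polynomial in }\sigma_2^{\pm1},\dots,\sigma_n^{\pm1}\big).\tag{3.11}$$
In particular, each $\ell_n$ is a rational function of $\xi$.

*Step 3: infinitely many poles.* From $\sum_nZ_nz^n=(1-z)^{1-d}(1-z-\xi z)^{-1}$ we obtain
$$Z_n=\sum_{k=0}^n\binom{n+d-1}{k+d-1}\xi^k,\qquad\psi_n=(d-1)Z_n-\binom{n+d-1}{d-2}.$$
Choose $n\ge2$ such that $p=n+d-1$ is prime. The leading coefficient of $\psi_n$ is $d-1$, and all its other coefficients are divisible by $p$. Its constant term is $n\binom p{d-2}$, which $p$ divides exactly once. This is where $d\ge3$ is used. By Eisenstein's criterion, $\psi_n$ is irreducible over $\mathbf Q$.

Its $n$ complex roots are therefore distinct, and none is a root of $Z_k$ or $\psi_k$ for $1\le k<n$. None is a root of $Z_n$ either, since $\psi_n-(d-1)Z_n$ is a nonzero constant. By (3.11), all $n$ roots are poles of $\ell_n$. So the functions $\ell_n$ together have infinitely many poles.

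*Step 4: contradiction.* Expand (3.9) in $a$, divide by the highest power of $M$ occurring in $\Phi$, and let $M\to\infty$ in each coefficient. We obtain a nonzero polynomial $\Psi$ with $\Psi(a,\xi,\ell)=0$. Choose such a polynomial of least degree in its last variable $\lambda$.

We now follow Eisenstein's argument on algebraic power series. By minimality,
$$\partial_\lambda\Psi(a,\xi,\ell)=\Delta(\xi)a^k+O(a^{k+1})$$
for some $k$ and some nonzero rational function $\Delta$. For $n>k$, the coefficient of $a^{n+k}$ in $\Psi(a,\xi,\ell)=0$ expresses $\Delta\ell_n$ as a polynomial in $\xi,\ell_0,\dots,\ell_{n-1}$. Every pole of every $\ell_n$ is thus a zero of $\Delta$ or a pole of one of $\ell_0,\dots,\ell_k$. This contradicts Step 3. $\square$

## 4. Transiency and invariant measure

The sign of $R(\beta)$ also decides the behaviour at the decay parameter. We do not classify the boundary case $R(\beta)=0$.

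**Theorem 4.1.** *Assume the hypotheses of Theorem 3.3, and let $V$ be the function in (3.5) at $\lambda=\lambda_{\mathcal C}$.*

(i) *If $R(\beta)<0$, the process is $\lambda_{\mathcal C}$-transient.*

(ii) *If $R(\beta)>0$, it is $\lambda_{\mathcal C}$-positive recurrent. There is a $\lambda_{\mathcal C}$-invariant measure $m$ such that*
$$\lim_{t\to\infty}e^{\lambda_{\mathcal C}t}p_{ij}(t)=V(i)m_j,\qquad i,j\in\mathcal C.$$

(iii) *If $R(\beta)>0$ and $q=\mathbf 1$, then $m$ is finite. Its normalization is a quasi-stationary distribution, and is the limit of $P_i(X(t)\in\cdot\mid\tau>t)$ for every $i\in\mathcal C$.*

*Proof.* Part (i) follows from (3.5) and Lemma 2.1.

For (ii), write $\lambda=\lambda_{\mathcal C}<\beta$. We construct $\lambda'>\lambda$ and positive vectors $w^{(1)},\dots,w^{(d)}$ with two properties. First,
$$\phi_r(w^{(r)})\le-\lambda',\qquad\phi_s(w^{(r)})\le0\quad(s\ne r).\tag{4.1}$$
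Second, $W(i)=\sum_r(w^{(r)})^i$ satisfies
$$(w^{(r)})^i=o(W(i))\quad\text{as }|i|\to\infty\text{ with }i_r=0.\tag{4.2}$$

In the fully symmetric case, take $\lambda'=\beta$ and $w^{(r)}=q(\beta e_r)$. By (3.4) and symmetry, $y(\beta)>x(\beta)$. For $i_r=0$,
$$W(i)/(w^{(r)})^i=\sum_s\big(y_s(\beta)/x_s(\beta)\big)^{i_s},$$
which proves (4.2).

For $d=2$, write $x=x(\lambda)$ and $y=y(\lambda)$. By (3.4), we may label the nodes so that $y_2>x_2$. We claim that there is $w>0$ with
$$\phi_1(w)<-\lambda,\qquad\phi_2(w)\le0,\qquad w_1>x_1,\qquad w_2<y_2.$$
If $y_1\ge x_1$, take $w=q(\mu e_1)$ with $\mu$ slightly above $\lambda$.

If $y_1<x_1$, put $z=(y_1,x_2)+tv$ with $t=(x_1-y_1)/v_1$, so that $z_1=x_1$. Since $(B[x,y]+\lambda I)v=0$, (3.1) gives $B_1(z)=-\lambda x_1$. Comparison with $B_1(x_1,y_2)=0$ shows that $z_2<y_2$. Hence
$$B_2(z)=t\big(c_{21}v_1+A_2[x_2,z_2]v_2\big)\le-t\lambda v_2<0.$$
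Lower $z_2$ slightly, and then raise $z_1$ slightly. The latter is possible because $\lambda<\beta$, so that $A_1$ is finite beyond $x_1$. This produces $w$.

Now take $w^{(1)}=w$ and $w^{(2)}=q(\lambda'e_2)$, with $\lambda'>\lambda$ close enough to $\lambda$. Then (4.1) holds, $w_1^{(1)}>w_1^{(2)}$ and $w_2^{(2)}>w_2^{(1)}$. These inequalities give (4.2).

In both cases,
$$(Q+\lambda')W(i)\le\lambda'\sum_{r\notin D(i)}(w^{(r)})^i=o(W(i)).$$
So $(Q+\lambda)W\le-\varepsilon W$ outside a finite set, for some $\varepsilon>0$. Lemma 2.2 gives $w^{(r)}\ge q(\lambda'e_r)>q(\lambda e_r)$, and (3.6) then gives $V\le CW$ for some constant $C$.

Since $V(0)=0$ and $(Q+\lambda)V=0$, the matrix
$$\tilde Q_{ij}=(Q_{ij}+\lambda\delta_{ij})V(j)/V(i),\qquad i,j\in\mathcal C,$$
is an irreducible conservative generator with bounded rates. The function $\tilde Q(W/V)$ is finite, and it is at most $-\varepsilon/C$ outside a finite set. By Foster's criterion, $\tilde Q$ is positive recurrent. Its transition function $e^{\lambda t}p_{ij}(t)V(j)/V(i)$ converges in total variation to its stationary law $\pi$. Taking $m_j=\pi_j/V(j)$ proves (ii).

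If $q=\mathbf 1$, then $x\ge\mathbf 1$ and $V\ge\min_rv_r$ on $\mathcal C$. Thus $m$ is finite and the convergence in (ii) holds in $\ell^1(\mathcal C)$. Normalizing proves (iii). $\square$

**Corollary 4.1.** *For every $d\ge2$, some networks are $\lambda_{\mathcal C}$-transient and others are $\lambda_{\mathcal C}$-positive recurrent.*

*Proof.* For the networks of Theorem 3.4(ii), inequality (3.7) is strict at $e_1$, and Lemma 2.1 gives $\lambda_{\mathcal C}$-transience. The networks (3.8) with small $a$ satisfy (3.10), whose proof also applies when $d=2$. $\square$

## 5. An example

**Example 5.1.** The two-station repair network of [14, Example 5.1] has
$$B_1(z)=4.4z_1^2-6.4z_1+z_2+1,\qquad B_2(z)=5.625z_2^2-8.75z_2+z_1+2.125.$$
Here $\lambda_*=1$, which is the decay parameter reported in [14].

Take $x=(0.33,0.41)$ and $y=(0.5,0.632)$. Exact calculation gives
$$B(0.5,0.41)=(-0.69,\,-0.0169375),\qquad B(0.33,0.632)=(-0.00084,\,-0.82824),$$
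$$B[x,y]=\begin{pmatrix}-2.748&1\\1&-2.88875\end{pmatrix}.$$
The pair is $1.3105$-admissible, so $\lambda_{\mathcal C}\ge1.3105$. The first evaluation also gives $\beta_1\ge1.38$, and $q(\lambda e_1)\le(0.5,0.41)$ for $0\le\lambda\le1.38$.

The tangent at $z_1=0.33$ gives $B_1(z)\ge-3.496z_1+z_2+0.52084$. Any positive solution of (2.2) with $u=\lambda e_2$ therefore satisfies
$$5.625z_2^2-\Big(8.75-\frac1{3.496}-\lambda\Big)z_2+2.125+\frac{0.52084}{3.496}\le0.$$
This forces $\lambda<1.3111$. Hence $\beta=\beta_2<1.3111$.

For $z=q(\beta e_2)$, the inequality $B_2(z)+1.31z_2\le0$ gives $z_1<0.336$. The equation $B_1(z)=0$ then gives $z_2<0.66$. Both row sums of $B[x(\beta),y(\beta)]$ are consequently below $-1.7$, so $R(\beta)<0$.

By Theorems 3.3 and 4.1, this network is $\lambda_{\mathcal C}$-transient and
$$\lambda_{\mathcal C}=\max\Big\{8.75-5.625z_2-\frac{z_1+2.125}{z_2}:\ z_2=6.4z_1-4.4z_1^2-1>0\Big\}\approx1.311.$$
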